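# Sharp Conditions for Global and Local Exactness of Bilinear Singular Value Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-separable singular value penalties become accessible to second order methods when they are relaxed by the quadratic envelope and evaluated on the column norms of a factorization. Valtonen Örnhag, Iglesias and Olsson proved that this preserves global minima for a family of penalties with non-decreasing coefficients. We replace their sufficient condition by a necessary and sufficient one, and extend the result to penalties that apply a different concave function to each singular value.

For the original family we then strengthen the conclusion from global to local minimizers. When the measurement operator has norm less than one, we determine exactly for which coefficients the factorization creates no new local minimizers. In that case its second order critical points also give stationary points of the matrix problem. The bound on the operator norm cannot be increased.

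## 1. Introduction

Many problems in computer vision, such as rigid and non-rigid structure from motion, ask for a low rank matrix that explains a set of linear measurements. A common model is to minimize

$$F_0(X)=h(\sigma(X))+\ell(X),\qquad \ell(X)=\|\mathcal AX-\xi\|^2, \tag{1}$$

where $h$ penalizes the singular values $\sigma(X)$. The family

$$h(\sigma(X))=\sum_{i=1}^{\operatorname{rank}(X)}\big(2a_i\sigma_i(X)+b_i\big) \tag{2}$$

of [15] contains weighted nuclear norms, rank penalties and, with infinite coefficients, rank constraints. Since $h$ may be discontinuous, it is replaced by its quadratic envelope

$$r_h(x)=g(x)-\|x\|^2,\qquad g=(h+\|\cdot\|^2)^{**}. \tag{3}$$

This leaves the global minimizers in place when $\|\mathcal A\|<1$ [2].

Valtonen Örnhag, Iglesias and Olsson [14] showed that, for non-decreasing $(a_i)$ and $(b_i)$, the relaxed problem can be solved over factors $X=BC^T$. Their theorem concerns global minima, whereas the algorithms it supports search locally. They guard against poor factorizations with an optional SVD step, which they found empirically to be unnecessary when $a_i\neq0$. In this paper we determine when their theorem holds, and when it also holds for local minima.

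### 1.1. Framework and Contributions

Fix $k\le\min(m,n)$. Let $\mathcal M_k$ be the set of real $m\times n$ matrices of rank at most $k$, so that $\sigma(X)\in\mathbb R^k$. For factors with columns $B_i,C_i$, $i=1,\dots,k$, put $\gamma_i(B,C)=(\|B_i\|^2+\|C_i\|^2)/2$. We compare

$$F(X)=r_h(\sigma(X))+\ell(X),\qquad X\in\mathcal M_k, \tag{4}$$

$$\tilde F(B,C)=r_h(\gamma(B,C))+\ell(BC^T). \tag{5}$$

The main theorem of [14] is the identity

$$r_h(\sigma(X))=\min_{BC^T=X}r_h(\gamma(B,C))\qquad\text{for all }X\in\mathcal M_k. \tag{6}$$

Our contributions are the following.

i) For (2), we show that (6) holds if and only if $(a_i)$ and $(a_i+\sqrt{b_i})$ are non-decreasing. This follows from a criterion for a much larger class, which includes weighted Schatten and weighted logarithmic penalties (Theorem 1).

ii) For $\|\mathcal A\|<1$, we characterize the coefficients for which every local minimizer of (5) gives a local minimizer of (4). For the other coefficients satisfying (6), the correspondence still holds at SVD factorizations (Theorem 2).

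iii) We characterize the finite coefficients for which every local minimum of the right hand side of (6) is global (Theorem 3).

### 1.2. Related Work

For the nuclear norm, (6) is classical [13]. Separable concave penalties were treated in [16], and non-decreasing quasi-concave penalties in [6]. These results do not say which quadratic envelopes qualify. The closest work is [14], and the monotonicity in our Lemma 2 extends its Lemma 1. Our dual description of $g$ follows [7, 15].

Local minimizers have mainly been studied for convex or separable penalties. For the nuclear norm see [5] and the sharp landscape results [10, 12]. Rank penalties are considered in [9], and general smooth parameterizations in [8]. The local results of [16], for the envelope of the rank, and of [3], for Schatten quasi-norms, assume an SVD factorization with unused columns. Theorem 2 concerns non-separable penalties and needs no unused columns. Under its coefficient condition it applies to arbitrary factorizations.

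Its proof borrows several ideas. Descent along a flat direction of $g$ is due to Carlsson [2], and the matrix $Z$ in Step 4 comes from [11]. The perturbation of a rank deficient factor is standard, see e.g. [4]. That unequal weights force orthogonal columns is known for linear autoencoders [1].

## 2. Overview of the Approach

This section introduces the penalties and the notions of optimality that we use. We write $K$ for the cone of non-negative non-increasing vectors in $\mathbb R^k$, and $x_{[i]}$ for the $i$th largest of $|x_1|,\dots,|x_k|$. Matrix norms are Frobenius norms, and $\|\mathcal A\|$ is the operator norm.

### 2.1. A Continuous Relaxation

We consider

$$h(x)=\sum_{i=1}^k\phi_i(x_{[i]}),\qquad \phi_i(0)=0. \tag{7}$$

For some $1\le q\le k$, the functions $\phi_1,\dots,\phi_q$ are finite, concave and non-decreasing on $[0,\infty)$. They may jump at zero. For $i>q$ we let $\phi_i=\infty$ on $(0,\infty)$, so that $q<k$ encodes a rank constraint. The *threshold* of $\phi_i$ is

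$$\tau_i=\inf_{t>0}\frac{\phi_i(t)+t^2}{2t}. \tag{8}$$

We call $h$ *affine* if $\phi_i(t)=2a_it+b_i$ for $t>0$ and $i\le q$, with $a_i,b_i\ge0$. This is the family (2), normalized as in [15] and [14, Eq. (12)]. Its thresholds are $\tau_i=a_i+\sqrt{b_i}$.

The convex hull of $h+\|\cdot\|^2$ is finite, hence continuous. Therefore

$$g(x)=\inf\Big\{\sum_j\lambda_j\big(h(y^j)+\|y^j\|^2\big)\;:\;x=\sum_j\lambda_jy^j\Big\}, \tag{9}$$

where the infimum is over finite convex combinations. In particular $0\le r_h\le h$. Define

$$\psi_i(z)=\max_{t\ge0}\ \big(2zt-t^2-\phi_i(t)\big), \tag{10}$$

and let $P_i(z)$ be the convex hull of the maximizers, so that $\partial\psi_i=2P_i$. Then $\psi_i(z)=0$ exactly when $z\le\tau_i$, and $P_i(z)=\{0\}$ for $z<\tau_i$. Also $P_i(z)\subset[0,z]$ for $z\ge0$. For $i\le q$, the function $\psi_i$ grows superlinearly and the maximizers tend to infinity with $z$.

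For $z\in K$, rearrangement gives

$$g^*(2z)=\sup_{y\in K}\sum_i\big(2z_iy_i-y_i^2-\phi_i(y_i)\big)\le\sum_i\psi_i(z_i), \tag{11}$$

and hence, for all $x$,

$$g(x)\ge2\langle x,z\rangle-\sum_i\psi_i(z_i). \tag{12}$$

In the affine case, for $i\le q$, we have $\psi_i(z)=[[z-a_i]_+^2-b_i]_+$ and

$$P_i(\tau_i)=[0,\sqrt{b_i}],\qquad P_i(z)=\{z-a_i\}\quad\text{for }z>\tau_i. \tag{13}$$

Let $x\in K$ have $s\le q$ non-zero entries. Taking $z=(x_1+a_1,\dots,x_s+a_s,0,\dots,0)$ in (12) shows that

$$r_h(x)=h(x)\quad\text{if }(x_i+a_i)_{i\le s}\text{ is non-increasing and }x_i\ge\sqrt{b_i}\text{ for }i\le s. \tag{14}$$

### 2.2. Bilinear Parameterization

An *SVD factorization* of $X$ is a pair $(U\sqrt\Sigma,V\sqrt\Sigma)$, where $X=U\Sigma V^T$, $\Sigma=\operatorname{diag}\sigma(X)$, and $U,V$ have orthonormal columns. It has $\gamma=\sigma$. We use the following terms.

- $(B,C)$ is *tight* if $r_h(\gamma(B,C))=r_h(\sigma(BC^T))$.
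- $X$ is *stationary* if $F(Y)\ge F(X)-o(\|Y-X\|)$ as $Y\to X$ in $\mathcal M_k$.
- $W=(B,C)$ is *second order critical* if $\tilde F(W')\ge\tilde F(W)-o(\|W'-W\|^2)$ as $W'\to W$. Where $\tilde F$ is twice differentiable, this means zero gradient and positive semidefinite Hessian.
- A local minimizer of $\tilde F$ is *spurious* if it is not tight and its product is not stationary.

## 3. Main Theoretical Results

**Theorem 1.**

*(a) Let $h$ be as in (7), with $\phi_{i+1}-\phi_i$ non-decreasing on $(0,\infty)$ for $i<q$. Then (6) holds if and only if $\tau_1\le\dots\le\tau_q$. In that case $\tilde F$ is continuously differentiable.*

*(b) Let $h$ be affine, with arbitrary non-negative coefficients. Then (6) holds if and only if*

$$(a_i)_{i\le q}\ \text{ and }\ (a_i+\sqrt{b_i})_{i\le q}\ \text{ are non-decreasing.} \tag{O}$$

For the local results put $a_0=0$ and consider the condition

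$$b_i=0\ \text{ whenever }\ a_i=a_{i-1},\qquad1\le i\le q. \tag{S}$$

**Theorem 2.** *Let $h$ be affine and satisfy (O).*

*(a) Let $\|\mathcal A\|<1$, and suppose that (S) holds or that $(B,C)$ is an SVD factorization. If $(B,C)$ is second order critical, then it is tight and $BC^T$ is stationary. Moreover, $(B,C)$ is a local minimizer of $\tilde F$ if and only if it is tight and $BC^T$ is a local minimizer of $F$.*

*(b) If (S) fails, then for every $\theta>0$ there is an $M$ such that $\tilde F$ has a spurious local minimizer for $\ell(X)=\theta^2\|X-M\|^2$.*

**Theorem 3.** *Let $h$ be affine and satisfy (O), with $q=k$. The following are equivalent.*

1. *For every $X$, every local minimizer of $r_h(\gamma(B,C))$ subject to $BC^T=X$ is global.*
2. *Either $0<a_1<\dots<a_k$, or $h\circ\sigma$ is a multiple of the nuclear norm.*

*If these fail, then for every $\theta>1$ there is an $M$ such that $\tilde F$ has a spurious local minimizer for $\ell(X)=\theta^2\|X-M\|^2$.*

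### 3.1. Theoretical Background

We use three known facts.

First, if $X=BC^T$, then $\gamma(B,C)\ge S\sigma(X)$ entrywise for some doubly stochastic matrix $S$ [6, Sections 2.1 and 3]. Recall that $f$ is Schur-concave on $\mathbb R^k_+$ if $f(Sx)\ge f(x)$ for all such $S$. Hence

$$f(\gamma(B,C))\ge f(\sigma(X))\quad\text{if $f$ is non-decreasing and Schur-concave.} \tag{15}$$

Symmetric concave functions are Schur-concave. So are symmetric $C^1$ functions with $\partial_1f\le\dots\le\partial_kf$ on $K$, by the Schur–Ostrowski criterion.

Second, rotating columns $i$ and $i+1$ of an SVD factorization, in both factors, produces

$$\gamma=\sigma+c(e_{i+1}-e_i)\qquad\text{for any }0\le c\le\sigma_i-\sigma_{i+1}. \tag{16}$$

Third, von Neumann's inequality states that $\langle Y,Z\rangle\le\sum_i\sigma_i(Y)\sigma_i(Z)$. Equality holds exactly when $Y$ and $Z$ have SVDs with the same singular vectors and with both sets of singular values in non-increasing order.

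### 3.2. Proof of Theorem 1

The plan is to show that $r_h$ has a non-negative, ordered gradient. In the two lemmas we assume the hypothesis of Theorem 1(a) and $\tau_1\le\dots\le\tau_q$.

**Lemma 1.** *If $i\le j$, $z>z'\ge\tau_j$, $t\in P_i(z)$ and $t'\in P_j(z')$, then $z-t\le z'-t'$.*

*Proof.* It suffices to treat maximizers $t,t'$ in (10). Since $z>\tau_i$, we have $t>0$. The concave function $\phi_i$ is touched from below at $t$ by a parabola, so it is differentiable there, with $\phi_i'(t)=2(z-t)$.

Suppose that $t'>0$. Then likewise $\phi_j'(t')=2(z'-t')$. Adding the optimality inequalities for $t$ and $t'$ gives

$$2(z-z')(t-t')\ge(\phi_j-\phi_i)(t')-(\phi_j-\phi_i)(t),$$

which rules out $t<t'$. The right derivative of $\phi_i$ at $t'$ is therefore at least $\phi_i'(t)$. It is at most $\phi_j'(t')$ by hypothesis, and the claim follows.

Suppose that $t'=0$. For $0<u\le t$, concavity gives $\phi_i(u)\ge2(z-t)u$. For $u\ge t$, optimality of $t$ gives

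$$\phi_i(u)+u^2\ge\phi_i(t)+t^2+2z(u-t)\ge2(z-t)u.$$

Thus $z-t\le\tau_i\le z'$. □

By Lemma 1, if $z$ is strictly decreasing, then the maximizers in (10) form a vector in $K$. So equality holds in (11) for such $z$, and by continuity on all of $K$. Consequently, for $x\in K$,

$$g(x)=\max_{z_1\ge\dots\ge z_k}\ 2\langle x,z\rangle-\sum_i\psi_i(z_i). \tag{17}$$

We may omit the constraint $z\ge0$, since taking positive parts does not lower the objective. The maximum is attained because $\psi_1$ is superlinear.

By the KKT conditions, a feasible $z$ is a maximizer if and only if there are $y_i\in P_i(z_i)$ and $\mu_i\ge0$, with $\mu_0=\mu_k=0$, such that

$$x_i=y_i-\mu_i+\mu_{i-1}\quad(i\le k),\qquad\mu_i(z_i-z_{i+1})=0\quad(i<k). \tag{18}$$

**Lemma 2.** *For $x\in K$ there is exactly one maximizer $z=z(x)$ in (17) with*

$$z_i\ge\min(z_{i-1},\tau_i)\quad\text{for all }i,\qquad z_0=\infty. \tag{19}$$

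*The vector $w(x)=z(x)-x$ is non-negative and non-decreasing. The function $r_h$ is $C^1$ on the closed orthant $\mathbb R^k_+$, and $\nabla r_h=2w$ on $K$.*

*Proof.* Take any maximizer. For $i=1,2,\dots$ in turn, raise $z_i$ to $\min(z_{i-1},\tau_i)$ if it is smaller. This preserves feasibility and the value of $\psi_i(z_i)$, which proves existence.

Suppose that two such maximizers first differ at $i$, with $z_i<z_i'$. Then $z_i<z_{i-1}$, so $z_i\ge\tau_i$. By Lemma 1 with $j=i$, the function $\psi_i$ is strictly convex on $[\tau_i,\infty)$. The midpoint of $z$ and $z'$ is then strictly better, a contradiction.

By (18), $w_1=z_1-y_1+\mu_1\ge0$. If $z_i=z_{i+1}$, then clearly $w_i\le w_{i+1}$. If $z_i>z_{i+1}$, then $\mu_i=0$ and $z_{i+1}\ge\tau_{i+1}$, so (18) and Lemma 1 give

$$w_i\le z_i-y_i\le z_{i+1}-y_{i+1}\le w_{i+1}. \tag{20}$$

The map $z(x)$ is locally bounded, since $z\ge0$ and $\psi_1(z_1)\le2z_1\|x\|_1$. Its graph is closed, so it is continuous. When $x_i=x_{i+1}$ we also have $w_i\ge w_{i+1}$, hence equality. Therefore $w$ extends by permutations to a continuous map on $\mathbb R^k_+$.

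In the interior of $K$, any raising step strictly increases the objective. So $z(x)$ is the only maximizer there, and $\nabla g=2z$. Thus the continuous function $r_h$ has gradient $2w$ outside finitely many hyperplanes. Integrating along generic segments and taking limits gives

$$r_h(x')-r_h(x)=\int_0^1\langle2w(x+t(x'-x)),\,x'-x\rangle\,dt$$

for all $x,x'\in\mathbb R^k_+$, which proves the last claim. □

*Proof of Theorem 1.* (a) If the thresholds are ordered, Lemma 2 shows that $r_h$ is $C^1$, non-decreasing and Schur-concave on $\mathbb R^k_+$. Then (6) follows from (15), with equality at SVD factorizations.

Conversely, suppose that $\tau_{j+1}<\tau_j$ for some $j<q$. Put $\chi_i(t)=\phi_i(t)+t^2-2\tau_jt$. There is a $t^*>0$ with $\chi_{j+1}(t^*)=-3\eta<0$. Minimizing sequences in (8) are bounded, so $\inf_{t>0}\chi_j(t)=0$. Choose $t_1>0$ with $\chi_j(t_1)\le\eta$, and let $t_2=\min(t_1,t^*)$. Then

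$$\chi_j(t_1)+\chi_{j+1}(t_2)\le-\eta.$$

This is clear if $t_2=t^*$. Otherwise it follows from $(\chi_{j+1}-\chi_j)(t_1)\le(\chi_{j+1}-\chi_j)(t^*)\le-3\eta$.

Choose $z_1\ge\dots\ge z_{j-1}\ge\tau_j$ with maximizers $y_1\ge\dots\ge y_{j-1}\ge t_1$ in (10). This is possible by taking $z_{j-1},\dots,z_1$ successively large. Put $y=(y_1,\dots,y_{j-1},0,\dots,0)$ and, for small $\epsilon>0$,

$$x=y+\epsilon(t_1+t_2)e_j,\qquad x'=y+\epsilon(t_1e_j+t_2e_{j+1}).$$

Inequality (12) with $z=(z_1,\dots,z_{j-1},\tau_j,0,\dots,0)$ gives

$$g(x)\ge h(y)+\|y\|^2+2\epsilon\tau_j(t_1+t_2).$$

Since $x'$ is a convex combination of $y$ and $y+t_1e_j+t_2e_{j+1}$, formula (9) gives

$$g(x')\le h(y)+\|y\|^2+2\epsilon\tau_j(t_1+t_2)-\epsilon\eta.$$

Hence $r_h(x')-r_h(x)\le-\epsilon\eta+2\epsilon^2t_1t_2<0$. By (16), this contradicts (6).

(b) Suppose that (6) holds. Take $x\in K$ with $q$ large and widely separated non-zero entries. By (14), $r_h=h$ at $x$ and at $x+c(e_{i+1}-e_i)$ for $i<q$ and small $c>0$. Then (16) forces $a_i\le a_{i+1}$. When $(a_i)$ is non-decreasing, part (a) applies and gives the rest of the statement. □

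### 3.3. Proof of Theorem 2

*Proof of part (a).* By (6), $\tilde F(B',C')\ge F(B'C'^T)$ for all factors. So a tight factorization of a local minimizer of $F$ is a local minimizer of $\tilde F$.

For the other claims, let $(B,C)$ be second order critical. Order its columns so that $\gamma=\gamma(B,C)\in K$, and let $s$ be the number of non-zero entries of $\gamma$. Put

$$X=BC^T,\quad z=z(\gamma),\quad w=w(\gamma),\quad\kappa=\|\mathcal A\|^2<1,\quad\Lambda=\mathcal A^*(\xi-\mathcal AX).$$

Then $\ell(X+H)=\ell(X)-2\langle\Lambda,H\rangle+\|\mathcal AH\|^2$. The gradient of $\tilde F$ vanishes, so

$$\Lambda C_i=w_iB_i,\qquad\Lambda^TB_i=w_iC_i. \tag{21}$$

Evaluating $B_j^T\Lambda C_i$ in two ways gives

$$w_i\langle B_i,B_j\rangle=w_j\langle C_i,C_j\rangle\qquad\text{for all }i,j. \tag{22}$$

Using (22) also with $i$ and $j$ exchanged, we see that both inner products vanish if $w_i\ne w_j$. They are equal if $w_i=w_j>0$.

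**Step 1: the envelope agrees with $h$ at $\gamma$.** Call $d\neq0$ *flat* if it is supported on $\{1,\dots,s\}$ and, for small $t>0$, the point $\gamma+td$ lies in $K$ and has $z$ as a maximizer in (17). Then

$$r_h(\gamma+td)=r_h(\gamma)+2t\langle w,d\rangle-t^2\|d\|^2.$$

Scaling $B_i$ and $C_i$ by $(1+td_i/\gamma_i)^{1/2}$ moves $\gamma$ to $\gamma+td$. It moves $X$ to $X+tH$, where $H=\sum_{i\le s}d_iB_iC_i^T/\gamma_i$. By (21), $\langle\Lambda,H\rangle=\langle w,d\rangle$. So $\tilde F$ changes by $t^2(\|\mathcal AH\|^2-\|d\|^2)$. Consequently, no flat direction has $\|H\|\le\|d\|$.

Take $y,\mu$ as in (18) for $x=\gamma$. We may assume that $y$ is non-increasing. Indeed, if $y_i<y_{i+1}$, then $z_{i+1}\ge\tau_{i+1}$, and Lemma 1 gives $z_i=z_{i+1}$. Since $y_i<y_{i+1}\le z_i-a_i$, (13) gives $z_i=\tau_i=\tau_{i+1}$. Swapping the two entries and adding their difference to $\mu_i$ then preserves all the conditions in (18).

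Suppose that $\mu\ne0$. Let $l$ be the first index with $\mu_l>0$, and $j$ the first later index with $\mu_j=0$. With $y_0=\gamma_0=\infty$ and $y_{k+1}=\gamma_{k+1}=0$, (18) gives

$$\gamma_l<y_l\le y_{l-1}\le\gamma_{l-1},\qquad\gamma_j>y_j\ge y_{j+1}\ge\gamma_{j+1}.$$

Lowering $\mu_l,\dots,\mu_{j-1}$ by $t$ shows that $d=e_l-e_j$ is flat. Since $w_l>z_l-y_l\ge0$, (22) gives $\langle B_l,B_j\rangle\langle C_l,C_j\rangle\ge0$. Also $\|B_iC_i^T\|\le\gamma_i$ for all $i$. Hence $\|H\|^2\le2=\|d\|^2$, a contradiction.

So $\mu=0$, $\gamma=y$ and $s\le q$. If $s\ge1$, then $z_s\ge\tau_s$. Equality would make $d=-e_s$ flat by (13), with $\|H\|\le1$. Hence $z_i\ge z_s>\tau_s\ge\tau_i$ for $i\le s$. By (13) and (14),

$$w_i=a_i,\quad\gamma_i>\sqrt{b_i}\quad(i\le s),\qquad r_h(\gamma)=h(\gamma). \tag{23}$$

**Step 2: reduction to orthogonal columns.** Let $p\in[s,q]$ be the largest index such that $b_i=0$ for $s<i\le p$. For factors with $p$ columns define

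$$L(B',C')=\sum_{i\le p}2a_i\gamma_i(B',C')+\sum_{i\le s}b_i+\ell(B'C'^T).$$

We identify such factors with their extensions by zero columns. By rearrangement and $r_h\le h$, we have $L\ge\tilde F$. Equality holds at $(B,C)$ by (23). So $(B,C)$ is second order critical for $L$, and it is a local minimizer of $L$ if it is one of $\tilde F$.

Partition $\{1,\dots,s\}$ into the level sets $I$ of $(a_i)$. Let $I_0$ be the possibly empty set where $a_i=0$.

Suppose first that $B_{I_0}e=0$ for a unit vector $e$. The case $C_{I_0}e=0$ is symmetric. Neither can occur for an SVD factorization, so (S) holds. Add $tue^T$ to $B_{I_0}$ and $tve^T$ to $C_{I_0}$. Since $\Lambda C_{I_0}=0$, the change in $L$ is

$$t^2\big(\|\mathcal A(u(C_{I_0}e)^T)\|^2-2u^T\Lambda v\big)+O(t^3).$$

As $u$ and $v$ are arbitrary, $\Lambda=0$. Then $a_i=0$ for $i\le s$ by (21), and $b_i=0$ for $i\le s$ by (S). So $r_h(\gamma)=0$ and $X$ minimizes $\ell$. Thus $(B,C)$ is tight and $X$ minimizes $F$ globally, which settles this case.

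We may therefore assume that $B_{I_0}$ and $C_{I_0}$ have full column rank. The function $L$ is invariant under $(B_I,C_I)\mapsto(B_IG,C_IG^{-T})$ for orthogonal $G$, and for all invertible $G$ when $I=I_0$. By (22), columns in different level sets are orthogonal, and $B_I^TB_I=C_I^TC_I$ for $I\ne I_0$. These maps therefore take $(B,C)$ to a pair

$$\hat B_i=\sqrt{x_i}\,u_i,\qquad\hat C_i=\sqrt{x_i}\,v_i,$$

with the same product and the same optimality properties for $L$. Here $x$ is non-increasing on each level set, and $x_i=0$ for $i>s$. The families $(u_i)$ and $(v_i)$, taken over $x_i>0$, are orthonormal. They satisfy $\Lambda v_i=a_iu_i$ and $\Lambda^Tu_i=a_iv_i$. Moreover,

$$\sum_{i\le s}a_ix_i=\sum_{i\le s}a_i\gamma_i,\qquad x_i>\sqrt{b_i}\ \text{ if } i\le s\text{ and }b_i>0. \tag{24}$$

The first claim follows from the invariance of $L$. For the second, it suffices by (23) to show that $x_i=\gamma_i$. This is clear for an SVD factorization. Under (S), $b_i>0$ gives $a_i>a_{i-1}\ge0$. Also $a_{i+1}=a_i$ is impossible, since it would give $b_{i+1}=0$ and $\tau_{i+1}<\tau_i$. So $\{i\}$ is a level set other than $I_0$, and $x_i=\gamma_i$.

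**Step 3: spectral gaps.** Let $i,j\le p$ with $a_i<a_j$ and $x_j>0$. Add $t\alpha(u_j,v_j)$ to column $i$ of $(\hat B,\hat C)$ and $t\beta(u_i,v_i)$ to column $j$, where $\beta=0$ if $x_i=0$. The penalty in $L$ grows by $2t^2(a_i\alpha^2+a_j\beta^2)$. The product changes by

$$t(\alpha\sqrt{x_i}+\beta\sqrt{x_j})(u_iv_j^T+u_jv_i^T)+t^2(\alpha^2u_jv_j^T+\beta^2u_iv_i^T).$$

Second order criticality therefore gives

$$(a_j-a_i)(\alpha^2-\beta^2)\le\kappa(\alpha\sqrt{x_i}+\beta\sqrt{x_j})^2.$$

If $x_i\le x_j$, the choice $\alpha=1$, $\beta=-(1-\epsilon)\sqrt{x_i/x_j}$ yields $(a_j-a_i)\epsilon\le\kappa\epsilon^2x_i$. This is false for small $\epsilon>0$, so $x_i>x_j$. Taking $\alpha=\sqrt{x_i}$ and $\beta=-\sqrt{x_j}$ now gives

$$0<a_j-a_i<x_i-x_j. \tag{25}$$

In particular $x=\sigma(X)$. Let $\rho=\operatorname{rank}X$. By (24) and the choice of $p$, we have $b_i=0$ for $\rho<i\le p$, and $h(x)=h(\gamma)$.

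Write $\Lambda=\sum_{i\le\rho}a_iu_iv_i^T+\Lambda_\perp$, so that $\Lambda_\perp v_i=0$ and $\Lambda_\perp^Tu_i=0$ for $i\le\rho$. Let $\nu=\sigma_1(\Lambda_\perp)$. We claim that

$$\nu<x_\rho+a_\rho\ \text{ if }\rho\ge1,\qquad\nu\le\tau_{\rho+1}\ \text{ if }\rho<k. \tag{26}$$

We also claim that $P_{\rho+1}(\nu)=\{0\}$ if $\rho<k$ and $(B,C)$ is a local minimizer.

These claims are trivial for $\nu=0$. Otherwise let $(u,v)$ be a leading singular pair of $\Lambda_\perp$. Adding $t(u,v)$ to column $i\le p$ of $(\hat B,\hat C)$ gives $\nu\le a_i+\kappa x_i$, by the computation above. With $i=\rho$ this proves the first claim. If $\rho<p$, it proves the other two with $i=\rho+1$, because $b_{\rho+1}=0$. They are trivial if $\rho=q$.

It remains to treat $\rho=s=p<q$, where $b_{\rho+1}>0$. Applying (9) to the points $\gamma$ and $\gamma+\sqrt{b_{\rho+1}}\,e_{\rho+1}$, and using (23), gives

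$$r_h(\gamma+te_{\rho+1})\le r_h(\gamma)+2\tau_{\rho+1}t-t^2,\qquad0\le t\le\sqrt{b_{\rho+1}}.$$

Setting column $\rho+1$ of $(B,C)$ to $\sqrt t\,(u,v)$ therefore changes $\tilde F$ by at most $2t(\tau_{\rho+1}-\nu)-(1-\kappa)t^2$. So $\nu\le\tau_{\rho+1}$, with strict inequality at a local minimizer. This proves the claims.

**Step 4: tightness and stationarity.** Let $Z=X+\Lambda$. By (24)–(26),

$$\sigma_i(Z)=x_i+a_i>\tau_i\quad(i\le\rho),\qquad\sigma_i(Z)\le\nu\le\tau_i\quad(\rho<i\le k).$$

For $Y\in\mathcal M_k$ define

$$\Delta(Y)=h(\sigma(Y))+\|Y\|^2-2\langle Y,Z\rangle+\sum_{i\le k}\psi_i(\sigma_i(Z)).$$

Then $\Delta\ge0$ by von Neumann's inequality, and $\Delta(X)=0$. The quadratic form $N(H)=\|H\|^2-\|\mathcal AH\|^2$ satisfies $0\le N(H)\le\|H\|^2$. Expanding $\ell$ gives

$$F_0(Y)-F_0(X)=\Delta(Y)-N(Y-X). \tag{27}$$

Fix an SVD $Y=U\operatorname{diag}(\sigma(Y))V^T$. Each convex combination $\sigma(Y)=\sum_j\lambda_jy^j$ gives $Y=\sum_j\lambda_jY_j$ with $Y_j=U\operatorname{diag}(y^j)V^T\in\mathcal M_k$. Taking the infimum over these combinations, (9) gives

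$$F(Y)-F_0(X)=\inf\sum_j\lambda_j\Delta(Y_j)-N(Y-X). \tag{28}$$

For $Y=X$ this shows that $r_h(x)\ge h(x)$. Hence $r_h(x)=h(x)=h(\gamma)=r_h(\gamma)$, and $(B,C)$ is tight. Now (28) gives $F(Y)\ge F(X)-\|Y-X\|^2$, so $X$ is stationary.

**Step 5: local minimality for $F_0$.** From here on, $(B,C)$ is a local minimizer of $\tilde F$. Suppose that $Y_n\to X$ in $\mathcal M_k$ with $F_0(Y_n)<F_0(X)$. A rank above $p$ costs an additional $b_{p+1}>0$, or $\infty$ if $p=q$. So eventually $\rho\le\operatorname{rank}Y_n\le p$, and $L$ equals $F_0(Y_n)$ at the SVD factorizations of $Y_n$.

A subsequence of these converges to an SVD factorization of $X$. The limit differs from $(\hat B,\hat C)$ by an orthogonal transformation that only mixes columns with equal positive $x_i$. By (25), such columns have equal $a_i$. So the limit is also a local minimizer of $L$, with value $F_0(X)$. This is a contradiction.

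By (27), there is thus an $\epsilon>0$ such that

$$\Delta(Y)\ge N(Y-X)\qquad\text{when }\|Y-X\|\le\epsilon. \tag{29}$$

**Step 6: local minimality for $F$.** We first show that $X$ is the only zero of $\Delta$. If $\Delta(Y)=0$, then $\sigma_i(Y)\in P_i(\sigma_i(Z))$ for all $i$. By (13) and the last claim of Step 3, $\sigma(Y)=x$. Equality also holds in von Neumann's inequality, so $Y=\sum_{i\le\rho}x_iu_i'v_i'^T$ for the singular vectors of some SVD of $Z$. By (25) and (26), equal singular values of $Z$ correspond to equal $x_i$. The sum is therefore independent of the SVD, and $Y=X$.

The function $\Delta$ is lower semicontinuous on the closed set $\mathcal M_k$ and grows at least quadratically. Hence there is a $c>0$ such that

$$\Delta(Y)\ge c\|Y-X\|\qquad\text{when }\|Y-X\|\ge\epsilon. \tag{30}$$

Now let $Y\in\mathcal M_k$ and $H=Y-X$, with $\|H\|\le c/2$. For any combination in (28), write $H=\sum_j\lambda_j(Y_j-X)=H_1+H_2$, where $H_1$ collects the terms with $\|Y_j-X\|\le\epsilon$. By (29), (30) and convexity of $N$,

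$$\sum_j\lambda_j\Delta(Y_j)\ge N(H_1)+c\|H_2\|\ge N(H)-2\|H\|\|H_2\|+c\|H_2\|\ge N(H).$$

By (28), $F(Y)\ge F(X)$. □

The negative results rest on one construction, in which we put $e_0=0$.

**Lemma 3.** *Let $h$ be affine and satisfy (O). Let $1\le l\le s\le q$ with $a_l=a_{l-1}$, and let $c,\theta>0$. Suppose that $\sigma\in K$ and $\gamma=\sigma+c(e_l-e_{l-1})$ both have support $\{1,\dots,s\}$, and that on this support:*

- *$\sigma$ and $\gamma+a$ are strictly decreasing, and $\sigma+a/\theta^2$ is non-increasing;*
- *$\gamma_i>\sqrt{b_i}$ for all $i$;*
- *$w_i(\sigma)\ne a_i$ for some $i$.*

*Let $M$ be diagonal, with entries $\sigma_i+a_i/\theta^2$ for $i\le s$ and zeros otherwise. Then $\tilde F$ has a spurious local minimizer for $\ell(X)=\theta^2\|X-M\|^2$.*

*Proof.* The matrix $X=\operatorname{diag}(\sigma)$ has a factorization with $\gamma(B,C)=\gamma$. For $l\ge2$ use (16). For $l=1$, replace $(B_1,C_1)$ by $(tB_1,C_1/t)$ in an SVD factorization. By (14) and $a_l=a_{l-1}$, we have $r_h(\gamma)=h(\gamma)=h(\sigma)$.

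Put $\tilde a_i=a_{\min(i,s)}$. Let $(B',C')$ be near $(B,C)$, let $\gamma'$ be the sorted vector $\gamma(B',C')$, and let $\sigma'=\sigma(B'C'^T)$. Then $z=\gamma'+\tilde a$ lies in $K$. We have $\psi_i(z_i)=\gamma_i'^2-b_i$ for $i\le s$, and $\psi_i(z_i)\le\gamma_i'^2$ for $i>s$. So (12) gives

$$r_h(\gamma')\ge2\langle\tilde a,\gamma'\rangle+\sum_{i\le s}b_i.$$

Apply (15) to the concave function $\sum_i\tilde a_ix_{[i]}$ on $\mathbb R^k_+$, and von Neumann's inequality to $\ell$. This gives

$$\tilde F(B',C')\ge\sum_{i\le s}b_i+\sum_{i\le k}\big(2\tilde a_i\sigma_i'+\theta^2(\sigma_i'-\sigma_i(M))^2\big).$$

Over $\sigma'\ge0$, the right hand side is smallest at $\sigma'=\sigma$, where it equals $\tilde F(B,C)$. So $(B,C)$ is a local minimizer.

For $i\le s$, the derivative of $F$ at $X$ in the $i$th diagonal entry is $2w_i(\sigma)-2a_i$. Hence $X$ is not stationary. Finally, suppose that $r_h(\sigma)=h(\sigma)$. Then $\sigma$ minimizes $h-r_h\ge0$, and differentiating on the support gives $w_i(\sigma)=a_i$ for all $i\le s$. This is excluded, so $(B,C)$ is not tight. □

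*Proof of Theorem 2(b).* Let $a_s=a_{s-1}$ and $b_s>0$. Take $l=s$, $c=\sqrt{b_s}$, $\sigma_s=c/2$, and $\sigma_i=(s-i)T$ for $i<s$. For large $T$ the first two conditions of Lemma 3 hold. If $w_i(\sigma)=a_i$ for all $i\le s$, then $z_s(\sigma)=a_s+c/2<\min(z_{s-1}(\sigma),\tau_s)$. This contradicts (19), so the third condition holds as well. □

### 3.4. Proof of Theorem 3

Suppose that condition 2 holds. We may assume $h\ne0$, so that $a_1>0$. By (13), (18) and (19), $w_1\ge z_1-y_1\ge a_1$ on $K$. Hence all $w_i$ are positive.

Let $(B,C)$ be a local minimizer subject to $BC^T=X$. Differentiating along $(Be^{tE},Ce^{-tE^T})$ with $E=e_je_i^T$ gives (22). Hence $B^TB=C^TC$, and the eigenvalues of this matrix are $\sigma(X)$. Taking traces settles the case of the nuclear norm.

Now let $a_1<\dots<a_k$. On $K$, $x_i>x_{i+1}$ implies $w_i<w_{i+1}$. This is clear if $z_i=z_{i+1}$. Otherwise the middle inequality of (20) is strict, because

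$$z_i-y_i=a_i<a_{i+1}\le z_{i+1}-y_{i+1}.$$

Thus moving two entries of $\gamma$ apart, with their sum fixed, strictly lowers $r_h$. If $\langle B_i,B_j\rangle\ne0$ for some $i\ne j$, a small rotation of these two columns in a suitable direction does exactly that. So $B^TB$ is diagonal, $\gamma$ is a permutation of $\sigma(X)$, and the minimizer is global.

Suppose instead that condition 2 fails, and let $\theta>1$. A spurious local minimizer of $\tilde F$ violates condition 1, so it suffices to find one. By Theorem 2(b), we may assume (S).

Some $a_l$ equals $a_{l-1}$. The numbers $a_1,\dots,a_k$ are not all equal, since (S) and (O) would then give $b=0$. So a tie is adjacent to a strict increase: there are $j\ge2$ and $l\in\{j-1,j+1\}$ with

$$c=a_j-a_{j-1}>0,\qquad a_l=a_{l-1}.$$

Take $s=k$ and $\sigma_{j-1}-\sigma_j=c/\theta^2$. Let $\sigma_k$ and all other consecutive gaps equal a large number $T$. In Lemma 3 we then have $\gamma_{j-1}-\gamma_j=c+c/\theta^2>c$, so its first two conditions hold. The third holds because $\sigma+a$ is not non-increasing, whereas $\sigma+w(\sigma)$ is. □

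## 4. Examples

### 4.1. Global Exactness

Let $\phi$ be concave and non-decreasing with $\phi(0)=0$, and let $\phi_i=c_i\phi$ with $0\le c_1\le\dots\le c_q$. The thresholds are then ordered. So (6) holds for the envelopes of $\sum_ic_i\sigma_i^\alpha$, $0<\alpha\le1$, and of $\sum_ic_i\log(1+\sigma_i/\delta)$, with or without a rank constraint. In the affine family, $a=(0,2)$ and $b=(4,0)$ satisfy (O) although $b$ decreases.

Taking the envelope can also destroy the identity. For $a=(0,0)$ and $b=(1,0)$, the penalty $h$ is the indicator of $x\ne0$, and it satisfies the analogue of (6). Its envelope $r_h(x)=1-[1-\|x\|]_+^2$ does not, since $r_h(\tfrac12,\tfrac12)=\sqrt2-\tfrac12<1=r_h(1,0)$.

### 4.2. The SVD Step

Condition (S) holds for all weighted nuclear norms and rank constraints. It holds for the NN, WNN and LI weights in the experiments of [14], and for the SV weights when the singular values defining them are distinct. For $\|\mathcal A\|<1$, Theorem 2 shows that with these weights the SVD step cannot lower the objective at any second order critical point.

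The empirical rule $a_i\ne0$ of [14] is not sufficient in general. Take $m=n=k=2$, $a=b=(1,1)$ and $\ell(X)=\frac14\|X-\operatorname{diag}(9,\frac92)\|^2$. Lemma 3 gives a spurious local minimizer with $\gamma=(4,\frac32)$ and $\sigma=(5,\frac12)$. There the SVD step lowers the penalty from $13$ to $12.75$.

Finally, $a=(0,1)$ and $b=(0,0)$ satisfy (O) and (S), but not condition 2 of Theorem 3. Spurious local minimizers therefore occur with $\|\mathcal A\|=\theta$ for every $\theta>1$. So the constant $1$ in Theorem 2(a) cannot be increased.

## 5. Conclusions

For concave penalties with ordered slopes, the bilinear identity for the quadratic envelope holds exactly when the thresholds are ordered. For the family of [14] and $\|\mathcal A\|<1$, one further condition on the coefficients decides whether local minimizers are preserved as well, and the SVD step restores this property when the condition fails. These results compare the two formulations. They do not exclude non-global local minimizers of the matrix problem itself, and the local classification for general concave $\phi_i$ remains open.
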